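# Attracting Polynomial Liftings of Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial lifting embeds a non-polynomial system as an invariant manifold of a polynomial one. We ask whether, and how fast, this manifold can be made to attract nearby solutions. The answer is governed by the *siblings* of the system, which arise by changing the integration constants of its nonlinearities. We prove that a hyperbolic sink has an asymptotically stable polynomial lifting if and only if all siblings share its position and its eigenvalues. In that case, we determine the optimal rate of attraction over all liftings and attain it with a quadratic one. The achievable rates are unbounded precisely for algebraic systems. For all other sinks, neutral directions are unavoidable in a Lyapunov stable lifting. In dimension $n$, however, $2n$ of them suffice regardless of the number of nonlinearities, and this bound is sharp. Three controllers for the cart-pole illustrate both obstructions and the optimal rate.

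## 1 Introduction

Many non-polynomial systems become polynomial once suitable functions of the state are appended to it (Savageau and Voit, 1987; Ohtsuka, 2005). Such liftings are used in sum-of-squares (SOS) analysis (Papachristodoulou and Prajna, 2005) and in model reduction (Gu, 2011). Recently, Itani and Faulwasser (2026) proposed to learn lifted models from data when the non-polynomial terms, called *generators*, are known. They derive the dynamics of the generators from the chain rule, so that the manifold of lifted states is exactly invariant. Invariance, however, says nothing about solutions that start slightly off the manifold, for instance because of rounding. Methods based on a Lyapunov equation even require the lifted equilibrium to be exponentially stable in the whole lifted space.

For polynomial systems, this issue is well understood. Kramer and Willcox (2019) observed that lifting creates zero eigenvalues and removed them by adding multiples of the lifting constraints, much as in constraint stabilization (Baumgarte, 1972). Cai and Pogudin (2024) proved that every polynomial system has a quadratic lifting preserving all its sinks, and Cai and Zardini (2026) optimize the gains involved. These constructions rely on polynomial identities between the new variables and the state, which transcendental generators do not provide. In a static setting, Hemery and Fages (2022) showed that the input-output maps which polynomial systems compute robustly at steady state are exactly the algebraic functions. They also noted the extra equilibria of a lifted cosine. The survey of Kramer and Pogudin (2025, Sec. 5) lists the preservation of stability in liftings of non-polynomial systems as open.

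One might therefore expect that a transcendental system never has a stable lifting. The three systems
$$\dot x=1-e^x,\qquad \dot x=-xe^x,\qquad \dot x=-x+x^2e^x \tag{1}$$
show that the answer is finer. They have the same generator and the same linearization at the origin, and appending $e^x$ creates a curve of equilibria in each case. For the first two, we show that no polynomial lifting of any dimension or degree is asymptotically stable. For the third, the variable $u=xe^x$ gives the exponentially stable lifting
$$\dot x=-x+xu,\qquad \dot u=-(1+x)\,u\,(1-u). \tag{2}$$
The difference appears when $e^x$ is replaced by $e^{x+c}$. This moves the equilibrium of the first system and the eigenvalue of the second, but neither in the third.

We prove that these are the only two obstructions, in every dimension (Theorem 1). We also show that, on a simply connected domain, a limit cycle of a transcendental system can lift to an attractor only if it lies on an algebraic hypersurface (Theorem 2). When a sink has a stable lifting, we find the optimal rate of attraction (Theorem 3). Otherwise, we bound the least number of neutral directions from both sides, and the bounds agree under a nonsingularity condition (Theorem 4). The positive results extend the single-sink case of the theorem of Cai and Pogudin to all algebraic systems, and to every transcendental system in our class for which its conclusion is true.

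Section 2 states the problem. Section 3 treats the existence of stable liftings and Section 4 their optimal design. Section 5 applies the results to the cart-pole, and Section 6 concludes. All proofs are collected in Appendix A.

**Notation.** For a vector field $h$, we write $L_h\varphi=D\varphi\,h$. The projection onto the first $n$ coordinates is $\pi$. The ring of real-analytic germs at $0\in\mathbb R^n$ is $\mathcal O$, and $\mathfrak m$ is its maximal ideal. A map is *algebraic* if each component $\varphi$ satisfies $R(x,\varphi(x))=0$ for some polynomial $R\neq0$, and *transcendental* otherwise. A *sink* is an equilibrium with a Hurwitz Jacobian. Eigenvalues are counted with algebraic multiplicity. A function $v(t)$ *decays at rate* $\rho$ if $\limsup_{t\to\infty}t^{-1}\ln\|v(t)\|\le-\rho$, where $\ln 0=-\infty$. For standard facts on semialgebraic sets, their dimension, and nonsingular points, see Bochnak et al. (1998, Chs. 2 and 3).

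## 2 Problem formulation

Let $\mathcal X\subseteq\mathbb R^n$ be open and connected. We study
$$\dot x=f(x),\qquad x\in\mathcal X, \tag{3}$$
under the following structural assumption.

**Assumption 1.** There are a real-analytic map $\Psi(x)=(x,\psi(x))$ on $\mathcal X$, a polynomial map $P$, and a polynomial matrix $Q$ such that $f=P\circ\Psi$ and $D\psi=Q\circ\Psi$. □

Every vector field that is polynomial in $x$ and in differential-algebraic generators has this form on each component of an open and dense subset of its domain (Itani and Faulwasser, 2026, Sec. 2). The algebra $\mathcal A=\mathbb R[x,\psi]$ of functions on $\mathcal X$ is closed under partial differentiation. It remains so when the reciprocal of a nowhere vanishing element is appended to $\psi$.

**Definition 1 (Polynomial lifting).** A *lifting* of (3) on an open subset of $\mathcal X$ consists of a real-analytic map $\Phi(x)=(x,\phi(x))$ into some $\mathbb R^N$ and a polynomial vector field $G$ on $\mathbb R^N$ with $D\Phi\,f=G\circ\Phi$. It is *quadratic* if $\deg G\le2$. □

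The *chain-rule lifting* is $(\Psi,F)$ with $F=(P,QP)$, and its manifold of lifted states is $\mathcal Z=\Psi(\mathcal X)$. In Definition 1, however, $\phi$ need not be built from $\psi$.

**Assumption 2.** The origin lies in $\mathcal X$ and is a sink of $f$, with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$. □

We put $a=-\max_i\operatorname{Re}\lambda_i>0$. For a lifting near the origin, $\Phi(0)$ is an equilibrium of $G$. The spectrum of $DG(\Phi(0))$ consists of $\lambda$ and of $N-n$ *transverse eigenvalues*. The *rate* of the lifting is minus the largest real part of a transverse eigenvalue. If it is positive, the distance of nearby solutions from the manifold of lifted states decays at this rate.

**Problem statement.** Decide whether $\Phi(0)$ is asymptotically stable for some lifting. If so, find the largest possible rate. If not, find how few eigenvalues on the imaginary axis a Lyapunov stable lifting can have.

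## 3 Existence of stable liftings

**Siblings.** Let $\mathcal I$ be the ideal of polynomials vanishing on $\mathcal Z$, and let $\mathcal V$ be its real zero set. The coordinate ring of $\mathcal V$ is the integral domain $\mathcal A$. Hence $\mathcal V$ is irreducible of dimension $n+r$, where $r$ is the transcendence degree of $\psi$ over $\mathbb R(x)$. Near $\mathcal Z$, it is filled by other solutions of the equation that defines $\psi$.

**Lemma 1 (Siblings).** Let Assumption 1 hold. Every point of $\mathcal Z$ is a nonsingular point of $\mathcal V$. Let $K\subset\mathcal X$ be a point or, if $\mathcal X$ is simply connected, any compact connected set. Then there are a connected open neighborhood $\mathcal U$ of $K$, an open ball $\mathcal C\subseteq\mathbb R^r$ around $0$, and an analytic diffeomorphism
$$(x,c)\mapsto\Psi_c(x)=(x,\psi_c(x))$$
from $\mathcal U\times\mathcal C$ onto an open subset of $\mathcal V$, such that $\psi_0=\psi$ and $D\psi_c=Q\circ\Psi_c$. □

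Substituting $\psi_c$ for $\psi$ thus defines a ring homomorphism $\varphi\mapsto\varphi_c$ on $\mathcal A$, which fixes $\mathbb R[x]$ and commutes with differentiation. We call $f_c=P\circ\Psi_c$ a *sibling* of $f$. Let $\Sigma$ be the set of points $\xi\in\mathcal X$ whose local siblings satisfy $f_c(\xi)=f(\xi)$ for all small $c$.

**Lemma 2 (Agreement of siblings).** If $f$ is algebraic, then $f_c=f$ for all $c$. Otherwise, a nonzero polynomial vanishes on $\Sigma$. □

Siblings come from the chain-rule lifting, but no other polynomial system can avoid them. Given a polynomial vector field $G$ on $\mathbb R^N$, we say that $S\subseteq\mathbb R^N$ *realizes* a curve $x(\cdot)$ if some solution of $\dot w=G(w)$ with $w(0)\in S$ satisfies $\pi w(t)=x(t)$ as long as both exist.

**Lemma 3 (Transfer).** Suppose that a semialgebraic set $S$ realizes all solutions of (3) starting in some non-empty open subset of $\mathcal U$. Then there is a non-empty open set $\mathcal U_1\subseteq\mathcal U$ such that, for all small $c$, $S$ realizes all solutions of $\dot x=f_c(x)$ starting in $\mathcal U_1$. □

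**Rigid sinks.** Now let Assumption 2 hold and take $K=\{0\}$. We choose $\mathcal U$ as a small Lyapunov ellipsoid and shrink $\mathcal C$. Then all solutions of $\dot x=f_c(x)$ in $\mathcal U$ stay there and converge to a sink $\xi(c)$, which is analytic in $c$.

The points $\Psi_c(\xi(c))$ form an $r$-dimensional manifold of equilibria of $F$. Adding elements of $\mathcal I$ to $F$ does not affect them. For $r\ge1$, constraint stabilization therefore cannot make $\mathcal Z$ attracting, and different variables are needed.

Define $\sigma=(x,\mu_1,\dots,\mu_n)\in\mathcal A^{2n}$ by
$$\det(sI-Df(x))=s^n+\mu_1(x)s^{n-1}+\dots+\mu_n(x).$$
The vector $m(c)=\sigma_c(\xi(c))$ records the position and the characteristic polynomial of the sink of $f_c$.

**Definition 2 (Rigidity).** The sink is *rigid* if $m$ is constant, i.e., if $f_c(0)=0$ and $Df_c(0)$ has the eigenvalues $\lambda$ for all $c\in\mathcal C$. □

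The Jacobian $Df_c(0)$ itself may vary. For example, $\dot x_1=-x_1+x_2e^{x_1}$, $\dot x_2=-2x_2$ has a rigid sink.

**Theorem 1 (Stable liftings).** Under Assumptions 1 and 2, the following are equivalent.

1. The sink is rigid.
2. There is a quadratic lifting on all of $\mathcal X$ for which $DG(\Phi(0))$ is Hurwitz.
3. There is a lifting near the origin for which $\Phi(0)$ is asymptotically stable.
4. For some polynomial vector field $G$, there is a semialgebraic set $S$ that realizes all solutions of (3) starting near the origin, and from which all solutions of $\dot w=G(w)$ converge to one common point. □

In particular, rigidity does not depend on the choice of $\psi$, and every sink of an algebraic system is rigid by Lemma 2. Condition 4 involves no map $\Phi$, so giving up the analyticity or continuity of the lifting does not help.

The theorem also delimits SOS analysis. A rigid sink has a lifting with a local quadratic Lyapunov function that needs no constraints. For a non-rigid sink, no lifting has a strict Lyapunov function on the Zariski closure of its lifted states. Indeed, this closure is invariant, so its intersection with a small ball would satisfy condition 4. Polynomial equality constraints alone thus never suffice. Inequality constraints that the lifted flow does not preserve may still be useful.

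**Remark 1 (Learned models).** Rigidity is not generic. If $f$ is transcendental and $u\in\mathbb R^n$ is constant, every rigid sink of $f+u$ lies in $\Sigma$. Such a sink exists only if $u$ belongs to the null set $-f(\Sigma)$. Rigidity can, however, be imposed through the regression library. Suppose that every library monomial containing a transcendental generator has degree at least two in $x$. Then $\hat f_c-\hat f$ vanishes to second order at the origin for every learned model $\hat f$, so a sink at the origin is rigid. □

**Other attractors.** A compact invariant set is *minimal* if it is non-empty and has no proper non-empty compact invariant subset. Examples are equilibria, periodic orbits, and tori with dense orbits.

**Theorem 2 (Minimal sets).** Let Assumption 1 hold, let $\mathcal X$ be simply connected, and let $f$ be transcendental. There is a nonzero polynomial that vanishes on every minimal set $K$ for which $\Phi(K)$ is asymptotically stable in some lifting near $K$. □

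Thus a limit cycle of such a system in the plane must lie on an algebraic curve in order to lift to an attractor.

## 4 Optimal liftings

**Rate of attraction.** For a rigid sink, consider the rate at which the siblings approach $f$ along the solutions $x(t;x_0)$ of (3),
$$\rho^\star=\inf_{c\in\mathcal C,\;x_0\in\mathcal U}\ \liminf_{t\to\infty}\ -\frac1t\ln\big\|(f_c-f)(x(t;x_0))\big\|. \tag{4}$$
Since $f_c-f$ vanishes at the origin, $\rho^\star\ge a$.

**Theorem 3 (Optimal rate).** Let Assumptions 1 and 2 hold, and let the sink be rigid.

1. No lifting near the origin has a rate larger than $\rho^\star$.
2. For every finite $\rho\in(0,\rho^\star]$, there is a quadratic lifting on $\mathcal X$ with rate at least $\rho$.
3. If $f$ is algebraic, then $\rho^\star=\infty$. Otherwise, $\rho^\star=-\operatorname{Re}(\alpha\cdot\lambda)$ for some multi-index $\alpha\ne0$. □

For the third system in (1), $f_c-f=(e^c-1)x^2e^x$, so $\rho^\star=2$. The lifting (2) has rate one. The optimum is attained, for instance, by $y=(xu,u^2,u^3)$, which satisfies
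$$\dot x=-x+y_1,\quad \dot y_1=(2+x)(xy_2-y_1),\quad \dot y_2=2(1+x)(y_3-y_2),\quad \dot y_3=3(1+x)(y_2^2-y_3).$$
The general construction follows this pattern. It multiplies the generators by polynomials that decay at the desired rate, and uses the Cayley–Hamilton theorem to close the equations.

**Neutral directions.** At a sink, the chain-rule lifting has one zero eigenvalue for each component of $\psi$, and at least $r$ of them survive constraint stabilization. This number is not bounded in terms of $n$. The next result shows that only the variation of $m$ matters.

Let $\mathcal M\subseteq\mathbb R^{2n}$ be the Zariski closure of $m(\mathcal C)$, which is irreducible because $m$ is analytic. Let $\kappa=\dim\mathcal M$, and let $\bar\kappa$ be the dimension of its Zariski tangent space at $m(0)$. Then $\kappa\le\bar\kappa\le2n$, and $\kappa=\bar\kappa$ if $m(0)$ is a nonsingular point of $\mathcal M$.

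**Theorem 4 (Neutral directions).** Let Assumptions 1 and 2 hold.

1. If $\Phi(0)$ is Lyapunov stable, then $DG(\Phi(0))$ has at least $\kappa$ eigenvalues on the imaginary axis.
2. For some lifting near the origin, $\Phi(0)$ is Lyapunov stable, exactly $\bar\kappa$ eigenvalues are zero, and all others have negative real part.
3. There is one quadratic lifting on $\mathcal X$ in which every sink of $f$ becomes a Lyapunov stable equilibrium with exactly $2n$ zero eigenvalues. The others are eigenvalues of $Df$ at that sink. □

The number $2n$ is sharp. For $f_i(x)=i\,(2-e^{x_i}-e^{\sqrt2x_i})$, $i=1,\dots,n$, the $2n$ exponentials are algebraically independent over $\mathbb R(x)$, so the siblings rescale them independently. This moves the $n$ coordinates of the sink and its $n$ distinct eigenvalues independently. Hence $\kappa=2n$.

## 5 Example: Cart-pole system

**Setup.** We add an input $u\in\mathbb R^2$ to the cart-pole of Itani and Faulwasser (2026). With $q=(p,\theta)$ and $x=(q,\dot q)$, it reads
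$$M(\theta)\ddot q=m_2l\sin\theta\begin{bmatrix}\dot\theta^2\\ \gamma\end{bmatrix}+u,\qquad M(\theta)=\begin{bmatrix}m_1+m_2&m_2l\cos\theta\\ m_2l\cos\theta&m_2l^2\end{bmatrix}.$$
Here $m_1,m_2$ are the masses, $l$ is the pole length, and $\gamma$ is the gravitational acceleration. With $\bar\mu=m_2/m_1$, the generators are $\psi=(\sin\theta,\cos\theta,(1+\bar\mu\sin^2\theta)^{-1})$. Thus $r=1$ and $\psi_c(\theta)=\psi(\theta+c)$. We write $u_g=(0,-m_2l\gamma\sin\theta)$ for gravity compensation.

**Results.**

*Force on the cart only.* Let $u=(u_1,0)$, where $u_1\in\mathcal A$ makes the origin a sink, e.g., a linear-quadratic regulator. At $x=0$, the second component of $M(c)\ddot q$ equals $m_2l\gamma\sin c$. Hence the sink moves with $c$, and no such closed loop has an asymptotically stable lifting. As in Definition 1, this concerns liftings that retain the coordinate $\theta$.

*PD control with gravity compensation.* Let $u=u_g-q-\dot q$. The origin is now a sink of every sibling, but
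$$\det Df_c(0)=\frac1{\det M(c)}=\frac1{m_1m_2l^2(1+\bar\mu\sin^2c)}$$
is not constant. Again, no asymptotically stable lifting exists.

*Inertia-weighted PD control.* Let $u=u_g-M(\theta)(q+2\dot q)$. Then
$$\ddot q=-q-2\dot q+\dot\theta^2v(\theta),\qquad v(\theta)=\frac{\bar\mu\sin\theta}{1+\bar\mu\sin^2\theta}\begin{bmatrix}l\\-\cos\theta\end{bmatrix}.$$
This closed loop is still transcendental. However, every sibling vanishes at the origin and has all eigenvalues equal to $-1$, so the sink is rigid. For small $c\ne0$, the difference $\dot\theta^2(v(\theta+c)-v(\theta))$ vanishes to order exactly two. Hence $\rho^\star=2$, although the nonlinearity of $f$ itself is of third order.

## 6 Conclusion

A sink survives polynomial lifting exactly when the integration constants of the generators affect neither its position nor its spectrum. The same family of siblings determines the best rate of attraction and controls the number of neutral directions. The characterization is local, concerns hyperbolic sinks, and does not cover equilibria at which the differential equations of the generators are singular. We have not tried to minimize the lifted dimension. Global stability, a converse to Theorem 2, and the exact count in Theorem 4 when $\kappa<\bar\kappa$ remain open.

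## Appendix A. Proofs

### A.1 Proof of Lemma 1

**Step 1 (Nonsingularity).** This is an instance of the invariance of the singular locus under derivations (Seidenberg, 1967), which we verify directly. The polynomial vector fields $X_l=(e_l,Q_{:,l})$, $l=1,\dots,n$, satisfy $(L_{X_l}R)\circ\Psi=\partial_l(R\circ\Psi)$ for every polynomial $R$. Hence they preserve $\mathcal I$, and their commutators vanish on $\mathcal Z$ and thus on $\mathcal V$.

Let $q$ be a vector of generators of $\mathcal I$, so that $Dq\,X_l=M_lq$ with polynomial matrices $M_l$. Differentiating this identity shows that $J=Dq\circ\Psi$ satisfies
$$\partial_lJ=(M_l\circ\Psi)\,J-J\,(DX_l\circ\Psi).$$
Along any path, $J$ is therefore multiplied from both sides by invertible matrices, so its rank is constant. Since $\mathcal Z$ is Zariski dense in $\mathcal V$, this is the maximal rank of $Dq$ on $\mathcal V$. Thus the points of $\mathcal Z$ are nonsingular, and $\mathcal V$ is an analytic manifold of dimension $n+r$ near them.

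**Step 2 (Charts).** The $X_l$ are tangent to $\mathcal V$ and project to $e_l$. Hence $\mathcal V\cap\pi^{-1}(\xi)$ is an $r$-dimensional manifold near $\Psi(\xi)$. Parametrize it by $c$, with $c=0$ at $\Psi(\xi)$, and apply the commuting flows of the $X_l$ for the times $x_l-\xi_l$. This gives $\Psi_c$ for $K=\{\xi\}$.

Near a common point of $\mathcal Z$, two such charts differ by a local diffeomorphism in $c$ that fixes $0$. The germ of the function $c$ can therefore be continued analytically along every path in $\mathcal Z$. If $\mathcal X$ is simply connected, the continuation is single-valued. Then $(x,c)$ is a local diffeomorphism along the compact set $\Psi(K)$ and is injective on it. It is thus a diffeomorphism on a neighborhood of $\Psi(K)$. ∎

### A.2 Proof of Lemma 2

If $R(x,f_i(x))=0$ with $R\neq0$, the same equation holds for every sibling. For a dense set of $x$, the polynomial $R(x,\cdot)$ has finitely many roots. Continuity in $c$ then shows that an algebraic $f$ satisfies $f_c=f$.

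For the second claim, consider the nonsingular points of $\mathcal V$ at which $\pi|_{\mathcal V}$ is a submersion. Let $T$ consist of those near which $P$ is constant on their fiber of $\pi|_{\mathcal V}$. This set is semialgebraic, its non-empty fibers have dimension $r$, and $\Sigma\subseteq\pi(T)$. If $\dim\pi(T)<n$, a nonzero polynomial vanishes on $\Sigma$.

Otherwise, $\dim T=n+r$, so $T$ contains a non-empty semialgebraic set $O$ that is open in $\mathcal V$. On $O$, each map $(\pi,P_i)$ has rank $n$, so its image lies in the zero set of a polynomial $R_i\ne0$. The set $O$ has full dimension in the irreducible variety $\mathcal V$ and is therefore Zariski dense. Hence $R_i(x,f_i(x))=0$ for all $i$, and $f$ is algebraic. ∎

### A.3 Proof of Lemma 3

We use a finiteness argument from observability theory (Inouye, 1977). By analyticity, the solution of $F$ from $z$ and the solution of $G$ from $w$ have the same projection if and only if
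$$L_F^j\pi(z)=L_G^j\pi(w)\qquad\text{for all }j\ge0.$$
By Hilbert's basis theorem, these equations define an algebraic set. By the Tarski–Seidenberg theorem, the set $T$ of all $z\in\mathcal V$ that satisfy them for some $w\in S$ is semialgebraic. By hypothesis, $T\supseteq\Psi(\mathcal U_0)$ for a non-empty open set $\mathcal U_0\subseteq\mathcal U$.

Membership in $T$ is determined by the signs of finitely many polynomials. Those in $\mathcal I$ vanish on all of $\mathcal V$. The others give nonzero analytic functions when composed with $\Psi$, so there is $x_1\in\mathcal U_0$ at which none of these functions vanishes. All signs are then constant near $\Psi(x_1)$ in $\mathcal V$. Hence $\Psi_c(x_0)\in T$ for all $x_0$ near $x_1$ and all small $c$.

Finally, $D\Psi_c\,f_c=F\circ\Psi_c$. The solution of $F$ from $\Psi_c(x_0)$ therefore projects to the solution of $f_c$ from $x_0$. ∎

### A.4 Auxiliary results

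The first lemma limits the spectra that a polynomial system can realize. It does not require $G$ to be hyperbolic.

**Lemma 4 (Realized spectra).** For every polynomial vector field $G$, there is a polynomial $\Delta(w,s)$, monic in $s$, with the following property. Let $\xi$ be a sink of an analytic vector field $h$, and let $\Omega\subset\mathbb R^N$ be compact. Suppose that each solution of $h$ from a non-empty open subset of the basin of $\xi$ is the projection of a solution of $G$ that approaches $\Omega$. Then there is $\bar w\in\Omega$ such that $\pi\bar w=\xi$ and every eigenvalue of $Dh(\xi)$ is a root of $\Delta(\bar w,\cdot)$. □

*Proof.* Let $\delta_j(w,w')=L_G^j\pi(w)-L_G^j\pi(w')$. By Hilbert's basis theorem, there are $J\ge1$ and polynomial $n\times n$ matrices $B_j(w,w')$ with
$$\delta_J=\sum_{j<J}B_j\delta_j. \tag{5}$$
Set $\Delta(w,s)=\det\big(s^JI-\sum_{j<J}s^jB_j(w,w)\big)$.

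Let $h_j=L_h^jx$ and $A=Dh(\xi)$, so that $Dh_j(\xi)=A^j$. If the solution of $G$ from $w$ projects to the solution of $h$ from $x$, then $L_G^j\pi(w)=h_j(x)$.

Fix $\varepsilon\in(0,1)$ and cover $\Omega$ by finitely many open $\varepsilon$-balls centered in $\Omega$. For each initial state in the given open set, there is an integer time at which $\|x(t)-\xi\|<\varepsilon$ and $w(t)$ lies in one of these balls. By Baire's theorem, one time and one ball, with center $w_\varepsilon$, serve a dense subset of some non-empty open set of initial states. Let $O$ be the image of this open set under the flow of $h$ at that time. By (5),
$$\Big\|h_J(x)-h_J(x')-\sum_{j<J}B_j(w_\varepsilon,w_\varepsilon)\big(h_j(x)-h_j(x')\big)\Big\|\le C\varepsilon\sum_{j<J}\|h_j(x)-h_j(x')\|$$
for $x,x'$ in a dense subset of $O$, where $C$ does not depend on $\varepsilon$. By continuity, this holds on all of $O$.

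Put $x'=x+\tau v$, divide by $|\tau|$, and let $\tau\to0$. Then let $\varepsilon\to0$ along a sequence with $w_\varepsilon\to\bar w\in\Omega$. Since $O$ lies within distance $\varepsilon$ of $\xi$, we obtain $\pi\bar w=\xi$ and
$$A^Jv=\sum_{j<J}B_j(\bar w,\bar w)A^jv\qquad\text{for all }v.$$
By linearity, this also holds for complex eigenvectors of $A$, which proves the claim. ∎

The next two lemmas underlie both constructions. In the first, elements of $\mathcal A$ are also regarded as functions on $\mathcal V$.

**Lemma 5 (Division).** Let $\varphi\in\mathcal A$.

1. Let $\mathcal J=(b_1,\dots,b_s)$ be an ideal of $\mathcal A$. Suppose that $\varphi$ is a combination of the $b_i$ with analytic coefficients near $\Psi(0)$ in $\mathcal V$. Then $\tau\varphi\in\mathcal J$ for some $\tau\in\mathcal A$ with $\tau(0)\ne0$ whose zeros in $\mathcal X$ are common zeros of the $b_i$.
2. Let $\mathfrak a\supseteq\mathfrak m^k$ be an ideal of $\mathcal O$, and let $\varphi_c\in\mathfrak a$ for all $c$. Then $\tau\varphi\in(\mathfrak a\cap\mathbb R[x])\mathcal A$ for some $\tau\in\mathcal A$ without zeros in $\mathcal X$. □

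*Proof.* As $\Psi(0)$ is nonsingular, the localization of $\mathcal A$ at this point and the ring of analytic germs on $\mathcal V$ have the same completion. Every ideal of a Noetherian local ring is the contraction of its extension to the completion (Matsumura, 1986, §§7–8). Hence $\tau_0\varphi\in\mathcal J$ for some $\tau_0\in\mathcal A$ with $\tau_0(0)\ne0$. Part 1 follows with $\tau=\tau_0^2+\sum_ib_i^2$.

For part 2, expand $\varphi_c(x)$ in powers of $x$. The terms of degree below $k$ form a polynomial in $\mathfrak a$ that depends analytically on $c$. The remainder is a combination of the monomials of degree $k$ with coefficients analytic in $(x,c)$. Thus part 1 applies to generators of $\mathfrak a\cap\mathbb R[x]$, which have no common zero outside the origin. ∎

**Lemma 6 (Quadratic closure).** Let $\mathcal J=(b_1,\dots,b_s)$ be an ideal of $\mathcal A$, and let $\mathcal D$ be a linear differential operator with coefficients in $\mathcal A$. Suppose that all coefficients of the operators $u\mapsto\mathcal D(b_iu)$ lie in $\mathcal J^2$. Let $\eta$ be the vector of all products $b_iu$, where $u$ is a monomial in $\Psi$ of degree at most $d$. For all large $d$, there is a homogeneous quadratic map $H$ with $\mathcal D\eta=H(\eta)$. Moreover, any given element of $\mathcal J$ is linear in $\eta$ for all large $d$. □

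*Proof.* A partial derivative raises the degree in $\Psi$ by at most $\deg Q$. Hence $\mathcal D(b_iu)=\sum_{j,l}b_jb_lv_{jl}$, where the $v_{jl}$ have degree at most $d+\delta$ in $\Psi$ and $\delta$ does not depend on $d$. For $d\ge\delta$, each monomial of $v_{jl}$ splits into two monomials of degree at most $d$, as in the usual proof of quadratization (Carothers et al., 2005). This gives $H$. The last statement is immediate. ∎

The last lemma describes the functions that decay at a given rate.

**Lemma 7 (Fast germs).** Let $h$ be analytic with a sink at the origin and eigenvalues $\lambda$. Let $\rho>0$ and $ka>\rho$. Let $\mathcal F_\rho(h)\subset\mathcal O$ consist of the germs that decay at rate $\rho$ along all solutions from a given non-empty open subset of the basin.

1. The set $\mathcal F_\rho(h)$ is an ideal containing $\mathfrak m^k$. The quotient $\mathcal F_\rho(h)/\mathfrak m^k$ is the spectral subspace of $L_h$ on $\mathcal O/\mathfrak m^k$ for the eigenvalues with real part at most $-\rho$. In particular, it does not depend on the open set.
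2. Suppose that $h'$ is analytic with a sink at the origin and the same eigenvalues, and that the components of $h'-h$ lie in $\mathcal F_\rho(h)$. Then $\mathcal F_\rho(h')=\mathcal F_\rho(h)$. □

*Proof.* The operator $L_h$ on $\mathcal O/\mathfrak m^k$ is block triangular with respect to the degree. Its eigenvalues are therefore $\alpha\cdot\lambda$ with $|\alpha|<k$. Call an eigenvalue *fast* if its real part is at most $-\rho$, and *slow* otherwise.

Since $\rho/k<a$, solutions from a small complex ball satisfy
$$\|x(t)\|\le C\|x_0\|e^{-\rho t/k}. \tag{6}$$
Hence $\mathcal F=\mathcal F_\rho(h)$ is an ideal containing $\mathfrak m^k$. It is invariant under composition with the forward flow, so $\mathcal F/\mathfrak m^k$ is invariant under $L_h$.

Let the vector $\zeta$ represent a basis of the fast subspace. Then $\dot\zeta=B\zeta+O(e^{-\rho t})$ along solutions, where $B$ has only fast eigenvalues. By variation of constants, the components of $\zeta$ lie in $\mathcal F$.

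Suppose that $\mathcal F/\mathfrak m^k$ is larger than the fast subspace. Then its complexification contains an eigenvector with a slow eigenvalue $\nu$. It is represented by a germ $\varphi\notin\mathfrak m^k$ with $L_h\varphi=\nu\varphi+g$ and $g\in\mathfrak m^k$. Consider the associated Koopman eigenfunction (cf. Mauroy et al., 2013),
$$\tilde\varphi(x_0)=\lim_{t\to\infty}e^{-\nu t}\varphi(x(t))=\varphi(x_0)+\int_0^\infty e^{-\nu t}g(x(t))\,dt.$$
By (6), the integral converges uniformly on the complex ball and is $O(\|x_0\|^k)$. Thus $\tilde\varphi$ is holomorphic and not identically zero. However, it vanishes at all points of the ball reached from the given open set, since $\varphi$ decays at rate $\rho>-\operatorname{Re}\nu$ there. These points contain a real open set, which is a contradiction.

For part 2, $L_{h'}-L_h$ maps $\mathcal O$ into $\mathcal F$. Hence $L_{h'}$ preserves $\mathcal F$ and induces the same operator on $\mathcal O/\mathcal F$ as $L_h$. This operator has only slow eigenvalues, so part 1 gives $\mathcal F_\rho(h')\subseteq\mathcal F$. Both ideals have the same finite codimension and therefore coincide. ∎

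### A.5 Proof of Theorem 1

Condition 1 implies condition 2 by Theorem 3 with $\rho=a$, whose proof below does not use Theorem 1. Condition 2 clearly implies condition 3. Condition 3 implies condition 4, with $S$ a small ball around $\Phi(0)$.

Assume condition 4, with common limit $w^\star$. By Lemma 3, Lemma 4 applies to $h=f_c$ and $\Omega=\{w^\star\}$ for all small $c$. Hence $\xi(c)=\pi w^\star$, and the eigenvalues of $Df_c(\xi(c))$ lie among the finitely many roots of $\Delta(w^\star,\cdot)$. The analytic map $m$ thus takes finitely many values near $c=0$, so it is constant. ∎

### A.6 Proof of Theorem 2

By Lemma 2, it suffices to show that $K\subseteq\Sigma$. A minimal set is connected, so Lemma 1 provides siblings on a neighborhood $\mathcal U$ of $K$, which we take inside the domain of $\Phi$. Choose a ball $S$ around a point of $\Phi(K)$ so small that all solutions from $S$ approach $\Phi(K)$ and project into a compact subset of $\mathcal U$.

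By Lemma 3, for each small $c$, one of these solutions $w(t)$ projects to a solution $x(t)$ of $f_c$, which then exists for all $t\ge0$. Since $w(t)-\Phi(x(t))\to0$, we have
$$(f_c-f)(x(t))=\pi G(w(t))-\pi G(\Phi(x(t)))\to0.$$
The $\omega$-limit set of $x(\cdot)$ is a non-empty compact subset of $K$. It is invariant under $f_c$, and $f_c=f$ on it. It is thus invariant under $f$ and equals $K$ by minimality. Hence $f_c=f$ on $K$ for all small $c$. ∎

### A.7 Proof of Theorem 3

We first bound the rate of an arbitrary lifting. We then construct variables $\eta$ that satisfy a stable linear equation with quadratic forcing, and assemble them into a lifting. By (4), the inequality $\rho\le\rho^\star$ means that the components of $f_c-f$ lie in $\mathcal F_\rho(f)$ for all $c\in\mathcal C$. By Lemma 7, this amounts to finitely many analytic equations in $c$, so it suffices to check it for small $c$.

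**Step 1 (Upper bound).** Let $(\Phi,G)$ have rate at least $\rho>0$. Write $w=(x,y)$ and $e=y-\phi(x)$. Since $\{e=0\}$ is invariant, $\dot e=B(x,e)e$, where $B(0,0)$ has the transverse eigenvalues. Solutions from a small ball $S$ around $\Phi(0)$ converge to $\Phi(0)$, so $e$ decays at rate $\rho$ along them. The same holds for
$$\dot x-f(x)=\pi G(w)-\pi G(\Phi(x))=O(\|e\|).$$
By Lemma 3, for all small $c$, the difference $f_c-f$ thus decays at rate $\rho$ along all solutions of $f_c$ from $\mathcal U_1$. Its components therefore lie in $\mathcal F_\rho(f_c)$. Rigidity and Lemma 7(2) give $\mathcal F_\rho(f_c)=\mathcal F_\rho(f)$. Hence $\rho\le\rho^\star$.

**Step 2 (A common annihilating polynomial).** Let $\rho\in(0,\rho^\star]$ be finite, and choose $k\ge2$ with $ka>\rho$. By Lemma 7(2), the ideal $\mathcal F=\mathcal F_\rho(f_c)$ does not depend on $c$. By rigidity, neither does the characteristic polynomial of $L_{f_c}$ on $\mathcal F/\mathfrak m^{2k}$, which is the real polynomial
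$$\chi(s)=\prod_{|\alpha|<2k,\ \operatorname{Re}(\alpha\cdot\lambda)\le-\rho}(s-\alpha\cdot\lambda)=s^J+\sum_{j<J}\chi_js^j.$$
By the Cayley–Hamilton theorem, $\chi(L_{f_c})\mathcal F\subseteq\mathfrak m^{2k}$ for all $c$.

Let $b_1,\dots,b_s$ generate $\mathcal F\cap\mathbb R[x]$. The Leibniz rule gives
$$\chi(L_f)(b_iu)=\sum_\beta g_{i\beta}\,\partial^\beta u,\qquad g_{i\beta}\in\mathcal A.$$
The same formula holds for $f_c$ with the coefficients $(g_{i\beta})_c$. Inserting $u=x^\beta$ and using induction on $|\beta|$ shows that $(g_{i\beta})_c\in\mathfrak m^{2k}$ for all $c$.

**Step 3 (Closure).** Let $\bar f$ be the Taylor polynomial of $f$ of degree $k-1$. The components of $f_c-\bar f$ lie in $\mathcal F$ for all $c$. Apply Lemma 5(2) to the components of $f-\bar f$ and to the $g_{i\beta}$, and append the resulting reciprocals $1/\tau$ to $\psi$.

In the enlarged algebra, let $\mathcal J=(b_1,\dots,b_s)$. The components of $f-\bar f$ lie in $\mathcal J$. Since $\mathcal J$ contains all monomials in $x$ of degree $k$, we also have $g_{i\beta}\in\mathcal J^2$. Lemma 6 now yields $\eta$, a constant matrix $C$, and a homogeneous quadratic map $H$ with
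$$f=\bar f+C\eta,\qquad \chi(L_f)\eta=H(\eta)\qquad\text{on }\mathcal X.$$

**Step 4 (The lifting).** Take as new variables $\eta_j=L_f^j\eta$ for $0\le j<J$, and $y_\alpha=x^\alpha$ for $2\le|\alpha|<k$. All of them vanish at the origin. Write $y_{e_i}=x_i$, and express $\bar f+C\eta_0$ as a linear function $\ell$ of $(x,y,\eta_0)$. For each $\alpha$, fix an index $i(\alpha)$ with $\alpha_{i(\alpha)}>0$. Then
$$\begin{aligned}
\dot x&=\ell,\\
\dot y_\alpha&=\sum_{i:\,\alpha_i>0}\alpha_i\,y_{\alpha-e_i}\,\ell_i-\rho\big(y_\alpha-x_{i(\alpha)}\,y_{\alpha-e_{i(\alpha)}}\big),\\
\dot\eta_j&=\eta_{j+1}\qquad(j<J-1),\\
\dot\eta_{J-1}&=-\sum_{j<J}\chi_j\eta_j+H(\eta_0)
\end{aligned}$$
is a quadratic lifting on $\mathcal X$. The term multiplied by $\rho$ vanishes on the lifted states and is a stabilizer in the sense of Cai and Pogudin (2024).

The Jacobian at the origin is block triangular. Its diagonal blocks are $Df(0)$, $-\rho I$, and a block companion matrix of $\chi$. Hence all transverse eigenvalues have real part at most $-\rho$.

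**Step 5 (Values of $\rho^\star$).** If $f$ is algebraic, then $\rho^\star=\infty$ by Lemma 2. Otherwise, the same lemma gives some $f_c\ne f$, so a component of $f_c-f$ lies outside some $\mathfrak m^j$. For $\rho>j\max_i|\lambda_i|$, all eigenvalues on $\mathcal O/\mathfrak m^j$ are slow, and thus $\mathcal F_\rho(f)\subseteq\mathfrak m^j$. Hence $\rho^\star<\infty$.

The numbers $-\operatorname{Re}(\alpha\cdot\lambda)$ form a closed discrete set. If $\rho^\star$ were not among them, Lemma 7 would give $\mathcal F_{\rho^\star+\varepsilon}(f)=\mathcal F_{\rho^\star}(f)$ for small $\varepsilon>0$, contradicting (4). ∎

### A.8 Proof of Theorem 4

**Step 1 (Lower bound).** Let $n_0$ eigenvalues of $DG(\Phi(0))$ lie on the imaginary axis. Let $\Omega$ be the union of all complete orbits contained in a small closed ball around $\Phi(0)$. This compact set lies in a $C^1$ center manifold of dimension $n_0$ (Vanderbauwhede, 1989). By Lyapunov stability, the solutions from a smaller ball $S$ stay in the first ball and therefore approach $\Omega$.

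With $\Delta$ from Lemma 4, let $\Gamma(w)$ be the set of all $(\pi w,\mu)\in\mathbb R^{2n}$ such that every root of $s^n+\mu_1s^{n-1}+\dots+\mu_n$ is a root of $\Delta(w,\cdot)$. Lemmas 3 and 4 give $m(c)\in\Gamma(\Omega)$ for all small $c$.

The graph of $\Gamma$ is semialgebraic with finite fibers. By cell decomposition, it is a finite union of graphs of $C^1$ maps on $C^1$ submanifolds. Such maps do not increase Hausdorff dimension, so $\Gamma(\Omega)$ has Hausdorff dimension at most $n_0$.

For small $\varepsilon>0$, the set $\Gamma(\Omega)$ contains the semialgebraic set
$$\sigma\big(\{z\in\mathcal V:\ P(z)=0,\ \|z-\Psi(0)\|<\varepsilon\}\big),$$
which is the image under $m$ of a small neighborhood of $c=0$. By the identity theorem, its Zariski closure is $\mathcal M$, so its dimension is $\kappa$. Thus $n_0\ge\kappa$.

**Step 2 (Cayley–Hamilton with variable coefficients).** Let $\mathcal J=(f_1,\dots,f_n)$, $L=L_f$, and
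$$\mathcal D=L^n+\mu_1L^{n-1}+\dots+\mu_n.$$
For $l\ge1$, all coefficients of the operator $L^l$ lie in $\mathcal J$. In particular, $L\mathcal A\subseteq\mathcal J$ and $L\mathcal J^2\subseteq\mathcal J^2$. Starting from $Lf=Df\,f$, induction gives $L^jf\equiv(Df)^jf$ modulo $\mathcal J^2$.

By the Leibniz rule, the operator $u\mapsto\mathcal D(fu)$ is therefore congruent modulo $\mathcal J^2$, coefficient by coefficient, to multiplication by
$$\big((Df)^n+\mu_1(Df)^{n-1}+\dots+\mu_nI\big)f=0.$$
Lemma 6 yields $\eta$ with $\mathcal D\eta=H(\eta)$ and $L\sigma=C\eta$. With $\sigma=(x,\mu)$ and $\eta_j=L^j\eta$ as variables, we obtain the quadratic lifting
$$\dot\sigma=C\eta_0,\qquad \dot\eta_j=\eta_{j+1}\ \ (j<n-1),\qquad \dot\eta_{n-1}=-\sum_{j=1}^n\mu_j\eta_{n-j}+H(\eta_0). \tag{7}$$

At a sink of $f$, all $\eta_j$ vanish. The Jacobian of (7) is then block triangular. It has a zero block of size $2n$ and a block companion matrix of the characteristic polynomial of $Df$. The subspace on which all $\eta_j$ vanish has dimension $2n$ and consists of equilibria, so it is a center manifold with trivial dynamics. The reduction principle (Carr, 1981) gives Lyapunov stability. This proves part 3.

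**Step 3 (Removing redundant directions).** Choose a vector $R$ of $2n-\bar\kappa$ polynomials that vanish on $\mathcal M$ and have independent gradients at $m(0)$. Let $\Lambda$ be a right inverse of $DR(m(0))$.

Since $Df(0)$ is invertible, $(P,c)$ are analytic coordinates on $\mathcal V$ near $\Psi(0)$. There, $R\circ\sigma$ vanishes on $\{P=0\}$, so its components are analytic combinations of $P_1,\dots,P_n$. By Lemma 5(1), they lie in $\mathcal J$ after we restrict to a neighborhood of the origin and append reciprocals to $\psi$. In Step 2, we may therefore also arrange that $R\circ\sigma=C'\eta$ for a constant matrix $C'$.

Replace the first equation of (7) by
$$\dot\sigma=C\eta_0-\Lambda\big(R(\sigma)-C'\eta_0\big).$$
This is still a lifting. Its zero block becomes $-\Lambda\,DR(m(0))$, which has the eigenvalue $-1$ with multiplicity $2n-\bar\kappa$ and the eigenvalue $0$ with multiplicity $\bar\kappa$. Near the lifted equilibrium, the set on which $R(\sigma)$ and all $\eta_j$ vanish is a $\bar\kappa$-dimensional manifold of equilibria. Lyapunov stability follows as in Step 2, which proves part 2. ∎
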